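# HOW LONG CAN VERIFICATION SUSTAIN SKILL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a recent model of AI-assisted work, a worker repeatedly chooses manual work, verified delegation, or pure delegation, and each choice changes the worker's skill. The main theorem for that model is a basin formula for the averaged skill dynamics, proved under finite regularity assumptions. We prove a basin formula for the actual random process, with no restriction on the number or type of equilibria and workflow switches. With learning step $\eta$, skill after about $e^{c/\eta}$ tasks concentrates at a neighboring well of depth at least $c$ in an explicit potential, or at an endpoint. The averaged formula is recovered for small $c$ and fails once $c$ exceeds the depth of the equilibrium it predicts. We also determine exactly when collapse is impossible, possible, or certain. Finally, we compute the odds of collapse and the expected lifetime of verification up to a factor $1+o(1)$. In the model's baseline specification, collapse is certain over a whole range of AI qualities where the averaged dynamics predict sustained skill.

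## 1 INTRODUCTION

A worker who checks AI output practices production only when the AI errs and the error is caught. Anonymous (2026) builds a dynamic model around this observation. Its main theorem (Theorem 3.2 there, formally Theorem C.4) says that skill follows its initial drift to the nearest attractor. That attractor is zero skill, full skill, a stable equilibrium of verified delegation, or a boundary between manual work and verification.

The theorem has two restrictions. It replaces each random skill update by its mean, and it requires finitely many nondegenerate equilibria and switches. Simulations in the same paper show workers escaping from a stable equilibrium, and the long-run behavior of the random process is left unclassified. We therefore ask: *Where is the skill of an actual worker after $N$ tasks, and for which $N$ is the averaged answer right?*

**Related work.** The model combines the static workflow choice of Huang et al. (2026) with the skill dynamics of Huang & Vishnoi (2026). In different models, Aouad et al. (2026) study long-run skill distributions, and Banerjee et al. (2026) obtain exponentially long survival of a human role under shocks.

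The dependence of a limit on an exponential time scale is the metastability of Freidlin & Wentzell (2012), developed in discrete time by Kifer (1990). Our description by wells of a given depth follows Sinai (1982), Brox (1986), and Neveu & Pitman (1989). For constant-step algorithms, Azizian et al. (2025) determine hitting-time exponents. Their main theorem assumes smooth nondegenerate noise, finitely many critical components, and finite transition costs. Each of these can fail here, since the transition law jumps at workflow switches and manual work can be crossed in only one direction.

For sharp constants, we borrow the effective-diffusion idea of Hänggi et al. (1984), the boundary corrections studied by asymptotic expansion in Knessl et al. (1986), and the classical overshoot constant of random walks (Feller, 1971; Siegmund, 1985). Rigorous prefactors are known for certain nonreversible lattice walks (Landim & Seo, 2016) and diffusions (Le Peutrec et al., 2025). The present chain is neither, since it has two jump sizes that vary with the state.

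**Our contributions.** Theorem 3.1 is a global basin formula for the random process. It holds at all but countably many exponential time scales and at all longer horizons. It allows degenerate roots, intervals of roots, tie intervals, and infinitely many switches. Corollary 3.2 recovers the averaged formula and identifies the horizon at which it fails.

Theorem 3.3 gives exact conditions for collapse at a fixed small step size. Theorem 3.4 gives asymptotically exact collapse odds and lifetimes, for any number of interior equilibria. Its main technical step shows that the overshoot constant does not oscillate with $\eta$, even when the two jump sizes at the boundary are commensurable.

## 2 MODEL

We use the model and task-level update of Anonymous (2026, Section 2 and Eq. (6)).

**Workflow choice.** Skill is $\theta\in(0,1)$. Manual and verification reliabilities $r_m,r_v:[0,1]\to[0,1]$ are $C^1$, nondecreasing, and concave. The AI errs with probability $\varepsilon_a$ and mean severity $\bar\ell_a$. Under review, an error is caught and repaired with probability $q=\varepsilon_a r_v$. Manual work, verified delegation, and pure delegation have utilities

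$$
\begin{aligned}
U_M&=-(1-r_m)-\gamma(c_g+c_s),\\
U_V&=-(\varepsilon_a-q)\bar\ell_a-q(1-r_m)-\gamma(k_a+c_v+\lambda qc_g),\\
U_P&=-\varepsilon_a\bar\ell_a-\gamma k_a .
\end{aligned}
$$

The costs $c_g,c_s,c_v$ are nonnegative, nonincreasing $C^1$ functions, and the constants are nonnegative. The worker maximizes utility, with the tie priority $P\succ V\succ M$ of the original illustrations.

By Lemma C.1 of Anonymous (2026), the skills at which $M$ or $V$ strictly beats $P$ form an interval $(\tau,1)$. Thus $P$ is selected on $(0,\tau]$, $M$ on an open set $R_M\subseteq(\tau,1)$, and $V$ elsewhere. We use nothing else about the utilities.

**Task-level skill dynamics.** Let $\kappa\ge0$ be the verification-practice rate and $\Delta>0$ the decay rate. Put $\theta_\kappa=\kappa/(\kappa+\Delta)$ and

$$
a(x)=x(1-x)\,[r_m'(x)+\kappa(1-x)],\qquad b(x)=(\kappa+\Delta)\,x(1-x)(x-\theta_\kappa).
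$$

Let $\xi_x$ equal $a(x)$ with probability $q(x)$ and $-b(x)$ otherwise. Given $\theta_n=x$,

$$
\theta_{n+1}=x+\eta\cdot\begin{cases}a(x)&\text{under }M,\\ \xi_x&\text{under }V,\\ -\Delta x^2(1-x)&\text{under }P.\end{cases}\tag{1}
$$

Set $K=\max r_m'+\kappa+\Delta$ and take $\eta K<1$. The chain then stays in $(0,1)$, and its steps are shorter than $K\eta$. Write $f_V(x)=\mathbb E\xi_x$, and write $f^\star$ for the mean drift of the selected workflow. A worker starting at or below $\tau$ simply decays to zero, so we fix $\theta_0\in(\tau,1)$.

**Standing assumptions.** Throughout, $a>0$ and $0<q<1$ on $(0,1)$, $\kappa+\tau>0$, and

$$
g_1:=\lim_{x\uparrow1}\frac{f_V(x)}{1-x}=q(1)r_m'(1)-(1-q(1))\Delta\ne0 .
$$

The first condition also appears in the original theorem. The second makes verification random, and the last two concern only the endpoints. We say that *full skill repels* if $g_1<0$ and $R_M$ does not accumulate at $1$. Otherwise *full skill attracts*.

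**The averaged basin formula.** The original theorem assumes *finite regularity*. This means finitely many utility ties, each a switch between two workflows with nonzero drifts, and finitely many roots of $f_V$ in the strict verified region, all with $f_V'\neq0$. Let $S$ be the set of interior points where $f^\star$ changes from positive to negative as skill increases. If $\theta_0$ is not a tie and $f^\star(\theta_0)\ne0$, the vanishing-step averaged dynamics converge to

$$
\theta^\infty(\theta_0)=\begin{cases}\max\{z\in S\cup\{0\}:z\le\theta_0\},&f^\star(\theta_0)<0,\\ \min\{z\in S\cup\{1\}:z\ge\theta_0\},&f^\star(\theta_0)>0.\end{cases}\tag{2}
$$

## 3 THEORETICAL RESULTS

**The skill potential.** Define

$$
\Gamma(x,\mu)=\mathbb E\int_0^{\xi_x}e^{\mu t}\,dt .
$$

Then $\Gamma_\mu>0$ and $\Gamma(x,0)=f_V(x)$. For $x>\theta_\kappa$, the function $\Gamma(x,\cdot)$ has a unique zero $\omega_V(x)$. This zero is continuous in $x$, has the sign of $-f_V(x)$, and satisfies

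$$
qe^{\omega_Va}+(1-q)e^{-\omega_Vb}=1 .
$$

For $x\le\theta_\kappa$, we have $\Gamma(x,\cdot)>0$ and set $\omega_V(x)=-\infty$. Let $\omega=-\infty$ on $R_M$ and $\omega=\omega_V$ elsewhere. The *potential of $y$ relative to $x$* is the oriented integral

$$
W_x(y)=\int_x^y\omega(u)\,du .
$$

It equals $+\infty$ when a manual interval lies between $x$ and a lower point $y$. The *depth* of $m\in(\tau,1)$ is

$$
d(m)=\sup\big\{\min\{W_m(l),W_m(r)\}:\ \tau<l\le m\le r<1,\ W_m\ge0\text{ on }[l,r]\big\}.
$$

For $c\in(0,\infty]$, let $S_c=\{m:d(m)\ge c\}$. Call $c$ *regular* if $c=\infty$ or no point has depth $c$. Lemma A.1 shows that $S_c$ is closed in $(\tau,1)$ and that all but countably many $c$ are regular. The bottom of the well at $m$ is

$$
Z_c(m)=\{z\in(\tau,1):W_m(z)=0,\ \text{and }0\le W_m\le c\text{ between }m\text{ and }z\}.
$$

This set is $\{m\}$ unless another point has exactly the same potential. Put $Z_c(0)=\{0\}$ and $Z_c(1)=\{1\}$.

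**Skill convergence across horizons.** Let

$$
m_-=\max\{z\in S_c\cup\{0\}:z\le\theta_0\},\qquad m_+=\min\{z\in S_c\cup\{1\}:z\ge\theta_0\}.
$$

Let $h_\pm$ be the supremum of $W_{\theta_0}$ over the points of $(\tau,1)$ between $\theta_0$ and $m_\pm$. These are the barriers on the two sides of the worker.

**Theorem 3.1 (Worker convergence under random repair).** *Let $c\in(0,\infty]$ be regular, and let $\eta\log N_\eta\to c$ as $\eta\downarrow0$. Then $\operatorname{dist}(\theta_{N_\eta},Z)\to0$ in probability, where*

$$
Z=\begin{cases}Z_c(m_-),&h_-<h_+,\\ Z_c(m_-)\cup Z_c(m_+),&h_-=h_+,\\ Z_c(m_+),&h_->h_+.\end{cases}
$$

Compared with (2), only attractors of depth at least $c$ count, and the lower barrier determines the direction of motion. A worker can therefore end up moving against the initial drift. When $c=\infty$, the horizon may grow arbitrarily fast.

**Corollary 3.2 (Horizon of the averaged formula).** *In the setting of (2), put $z=\theta^\infty(\theta_0)$. Let $\eta N_\eta\to\infty$ and $\eta\log N_\eta\to c\in[0,\infty]$. If $z\in\{0,1\}$, then $\theta_{N_\eta}\to z$ in probability. Otherwise $d(z)>0$, and:*

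1. *If $c<d(z)$, then $\operatorname{dist}(\theta_{N_\eta},Z_c(z))\to0$ in probability. Moreover, $Z_c(z)=\{z\}$ for all small $c\ge0$.*
2. *If $c>d(z)$ is regular, then some neighborhood of $z$ contains $\theta_{N_\eta}$ with probability tending to zero.*

**When verification sustains skill forever.** Call the event $\{\theta_n\to0\}$ *collapse*.

**Theorem 3.3 (Exact collapse criterion).** *For every sufficiently small fixed $\eta$, the probability of collapse is:*

1. *zero, if $\theta_\kappa\ge\tau$ or $R_M$ meets $(\tau,\theta_0)$;*
2. *one, if $\theta_\kappa<\tau$, $R_M=\varnothing$, and $g_1<0$;*
3. *strictly between zero and one in all other cases.*

Suppose manual work is never chosen and $g_1<0$. The latter holds, for example, if $r_m'(1)=0$ and $\varepsilon_a<1$. Then verification sustains skill forever if and only if

$$
\kappa(1-\tau)\ge\Delta\tau .\tag{3}
$$

Inspection alone must offset decay at the delegation cutoff. Learning from repair can postpone collapse, but it does not enter (3).

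**How long verification lasts.** Suppose now that $r_m\in C^2(0,1)$ and $\theta_\kappa<\tau$. By the implicit function theorem, $\omega_V$ is $C^1$ on $(\theta_\kappa,1)$. On that interval define

$$
\beta(x)=-\frac{\omega_V'(x)}2\,\frac{\Gamma_{\mu\mu}}{\Gamma_\mu}\big(x,\omega_V(x)\big),\qquad
s'(x)=\exp\int_\tau^x\Big(\frac{\omega_V}{\eta}+\beta\Big),
$$

$$
D(x)=\mathbb E\int_0^{\xi_x}\!\!\int_0^te^{\omega_V(x)v}\,dv\,dt .
$$

The function $D$ is positive and continuous. It satisfies $f_V=-\omega_VD$ and equals $ab/2$ at roots of $f_V$.

When $f_V(x)\ne0$, let $X_n$ be a sum of $n$ independent copies of $\xi_x$. With $\omega_V$ evaluated at $x$, put

$$
\nu(x)=\frac{\exp\big(-\sum_{n\ge1}n^{-1}\,\mathbb E\min\{1,e^{\omega_VX_n}\}\big)}{\omega_V\,\mathbb E[\xi_xe^{\omega_V\xi_x}]},\qquad
\rho(x)=\frac{\log(1/\nu(x))}{|\omega_V|}.\tag{4}
$$

Let $\sigma=\inf(R_M\cup\{1\})$ and $T_P=\inf\{n:\theta_n\le\tau\}$. The symbol $\sim$ means that the ratio tends to one as $\eta\downarrow0$.

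**Theorem 3.4 (Sharp collapse odds and lifetime).** *Assume $r_m\in C^2(0,1)$, $\theta_\kappa<\tau<\theta_0<\sigma$, and $f_V(\tau)>0$.*

*(a) Suppose $\sigma<1$, $f_V(\sigma)<0$, and $M$ is selected on an interval $(\sigma,\sigma+\delta)$. Then*

$$
\frac{\mathbb P(\text{collapse})}{\mathbb P(\text{no collapse})}\sim
\frac{\int_{\theta_0}^{\sigma+\eta\rho(\sigma)}s'}{\int_{\tau-\eta\rho(\tau)}^{\theta_0}s'} .
$$

*(b) Suppose $R_M=\varnothing$ and $g_1<0$. For any $\bar y\in(\theta_0,1)$ with $f_V<0$ on $[\bar y,1)$,*

$$
\mathbb ET_P\sim\frac1{\eta^2}\int_{\tau-\eta\rho(\tau)}^{\theta_0}\int_y^{\bar y}\frac{s'(y)}{D(w)s'(w)}\,dw\,dy .\tag{5}
$$

*In particular, if $f_V$ has a single root $z$ in $(\tau,1)$ and $f_V'(z)<0$, then*

$$
\mathbb ET_P\sim\frac{e^{-\int_\tau^z\beta}}{\nu(\tau)\,|\omega_V(\tau)|}\sqrt{\frac{4\pi}{\eta\,a(z)b(z)\,|f_V'(z)|}}\;e^{d(z)/\eta},\qquad d(z)=\int_\tau^z|\omega_V| .\tag{6}
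$$

Part (a) and formula (5) require neither finiteness nor nondegeneracy of the interior roots.

## 4 INTERPRETATION IN THE BASELINE SPECIFICATION

The baseline of Anonymous (2026, Appendix D.1) has $r_m=r_v=2\theta-\theta^2$, $\kappa=5/4$, $\Delta=3$, and $\varepsilon_a=1-\theta_a$, where $\theta_a$ is AI quality. Hence $\theta_\kappa=5/17$ and $g_1=-3\theta_a$. We use the workflow boundaries computed there, which give $\tau>5/17$ in both ranges below.

**Collapse begins at lower AI quality.** For $\theta_a$ between the critical values $a_4\approx0.356$ and $a_5\approx0.502$, manual work is never chosen. Formula (2) sends every $\theta_0>\tau$ to a positive verified equilibrium. By Theorem 3.3, all these workers collapse almost surely, and (6) gives the expected time until they stop verifying.

**A verified equilibrium can also be left upward.** Between $a_3\approx0.342$ and $a_4$, the verified equilibrium lies between $\tau$ and a manual interval. A worker starting there eventually either collapses or enters the manual interval and never falls below it again. Theorem 3.4(a) gives the odds.

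## 5 CONCLUSION, LIMITATIONS, AND IMPLICATIONS

Each interior attractor of the averaged dynamics has a depth, which measures how long it remains relevant. A manual interval below the worker, or inspection practice satisfying (3), protects skill permanently. A balance between repair and decay protects it for exponentially many tasks.

Our results concern small steps and a scalar skill. They exclude deterministic verification and the endpoint cases $g_1=0$ and $\kappa=\tau=0$, which the averaged theorem permits. We do not determine the limit law at the countably many critical scales, or how probability divides among exactly tied barriers or well bottoms.

Within the model, an institution that wants lasting oversight should compare $e^{d(z)/\eta}$ with the number of tasks in a career. Stability of $z$ alone does not settle the question.

---

**Guide to the appendices.** Appendix A develops the exit estimates. Appendix B proves the global results, and Appendix C proves the sharp asymptotics. We write $\mathcal Lg(x)=\mathbb E_xg(\theta_1)-g(x)$. "With high probability" means with probability tending to one as $\eta\downarrow0$. Several estimates allow arbitrary starting points $x_\eta\to x$. They therefore also apply to random starting points that converge in probability.

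## A THE POTENTIAL AND EXIT ESTIMATES

### A.1 Properties of the potential

For $s<t$, call $[s,t]\subset(0,1)$ *two-way* if $s>\theta_\kappa$ and $(s,t)\cap R_M=\varnothing$. On such an interval, $\omega=\omega_V$ is continuous. Call an interval $[l,r]$ in the definition of $d(m)$ a *witness*, of height $\min\{W_m(l),W_m(r)\}$.

**Lemma A.1.**

*(a) The function $\omega$ is upper semicontinuous, and so is $(s,t)\mapsto W_s(t)$ on $\{s\le t\}$. For $s<t$, $W_s(t)$ is finite if $[s,t]$ is two-way and is $-\infty$ otherwise.*

*(b) If full skill repels, then $W_y(t)\to+\infty$ as $t\uparrow1$, for all $y$ near $1$. If it attracts, then $W_y(t)\to-\infty$ for every $y$.*

*(c) On a compact subset of $(\tau,1)$, the depth takes finitely many values above any $\epsilon>0$. Each $S_c$ is closed in $(\tau,1)$.*

*Proof.* (a) The set $\{\omega<\mu\}=R_M\cup\{\Gamma(\cdot,\mu)>0\}$ is open. On compact sets, $\omega$ is therefore bounded above and is a decreasing limit of continuous functions. Monotone convergence gives the semicontinuity of $W$.

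For the finiteness claim, only the case $s=\theta_\kappa>0$ needs proof. As $x\downarrow\theta_\kappa$, we have $\omega_V(x)\to-\infty$, so $(1-q)e^{|\omega_V|b}\to1$. Hence $|\omega_V(x)|$ is of order $1/(x-\theta_\kappa)$, which is not integrable.

(b) As $x\uparrow1$,

$$
\frac{\Gamma(x,\mu/(1-x))}{1-x}\to q(1)\int_0^{r_m'(1)}e^{\mu t}dt-(1-q(1))\int_{-\Delta}^0e^{\mu t}dt .
$$

For small $|\mu|$, the limit has the sign of $g_1$. Thus near $1$, the quantity $(1-x)\omega_V(x)$ is bounded away from zero with the sign of $-g_1$. If $R_M$ accumulates at $1$, use (a).

(c) Work in a compact interval on which $\omega\le B$, with $B>0$. Suppose $m<m'\le m+\epsilon/B$ and both depths exceed $\epsilon$.

Since $W_m\le\epsilon$ on $[m,m']$, every witness for $m$ of height above $\epsilon$ contains $m'$. Hence $W_m(m')\ge0$, and $W_{m'}=W_m-W_m(m')\le\epsilon$ on $[m,m']$. Every witness for $m'$ of height above $\epsilon$ therefore contains $m$, which gives $W_m(m')\le0$. So $W_m=W_{m'}$, the two points share these witnesses, and $d(m)=d(m')$. This proves finiteness.

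Now let $m_k\in S_c$ converge monotonically to $m\in(\tau,1)$, and take $\epsilon<c$. For large $j,k$ we have $W_{m_k}(m_j)=0$, so $W_{m_k}(m)=0$ by monotone convergence. Also $W_{m_k}\le\epsilon$ between $m_k$ and $m$. Witnesses for $m_k$ of height above $\epsilon$ are thus witnesses for $m$, and $m\in S_c$. □

### A.2 Barriers and endpoints

**Lemma A.2.**

*(a) Always $\theta_n\ge\min\{\theta_0,\theta_\kappa\}$. If $l=\theta_\kappa$, or if $l\in R_M$ and $\eta$ is small, a chain started above $l$ stays above $l$.*

*(b) From $(0,\tau]$, the chain decreases to zero, uniformly as $\eta n\to\infty$.*

*(c) Suppose full skill attracts. For any $y<1$ and $\epsilon>0$, there is $r<1$ such that, for small $\eta$, a chain started in $[r,1)$ ever reaches $(0,y]$ with probability at most $\epsilon$.*

*(d) Suppose full skill repels, and $V$ is selected with $f_V<0$ on $[y,1)$. For small $\eta$, the mean time to reach $(0,y]$ from $x$ is $O(1/(\eta(1-x)))$. For $y'>y$, we have $\sup_{x\le y}\sup_n\mathbb P_x(\theta_n>y')\to0$.*

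*Proof.* (a) No step from $x>\tau$ with $x\le\theta_\kappa$ goes down. For $x>\theta_\kappa$,

$$
x-\eta b(x)-\theta_\kappa=(x-\theta_\kappa)[1-\eta(\kappa+\Delta)x(1-x)]>0 .
$$

These two facts apply as long as $P$ is not selected. The assertions about $\theta_\kappa$ are accordingly to be read for $\theta_\kappa\ge\tau$, the only case in which we use them, and there they show that $P$ is never selected. If $l\in R_M$, then $[l,l+K\eta]\subset R_M$ for small $\eta$, and no downward step can cross this interval.

(b) On $[\epsilon,\tau]$, each step lowers skill by at least $\eta\Delta\epsilon^2(1-\tau)$.

(c) If $R_M$ accumulates at $1$, use (a). Otherwise $g_1>0$, and after increasing $y$ we have $f^\star>0$ on $(y,1)$. Then $1-\theta_n$ is a nonnegative supermartingale until $(0,y]$ is reached. The probability is at most $(1-r)/(1-y)$.

(d) Choose $\delta>0$ with $f_V(x)\le-2\delta(1-x)$ on $[y,1)$, and let $\phi_k(x)=(1-x)^{-k}$. For fixed $k$ and small $\eta$, Taylor expansion gives

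$$
\mathcal L\phi_k\le-k\delta\eta\,\phi_k\ \text{ on }(y,1),\qquad \mathcal L\phi_k\le2kK\eta\,\phi_k(y)\ \text{ on }(0,y].
$$

Optional stopping with $k=1$ gives the time bound. For $x\le y$, induction gives $\mathbb E_x\phi_k(\theta_n)\le(1+2K/\delta)\phi_k(y)$ for all $n$. Apply Markov's inequality, let $\eta\downarrow0$, and then let $k\to\infty$. □

### A.3 Exit from an interval

Let $C(p,y)$ be the supremum of $W_s(t)$ over $s$ between $p$ and $y$, and $t$ between $s$ and $y$. This is the largest climb on the way from $p$ to $y$. It is finite when $p\le y$.

**Lemma A.3 (Exit side and exit time).** *Let $\tau\le l<r<1$ with $l>0$. Start from $x_\eta\in(l,r)$, with $x_\eta\to x\in[l,r]$, and let $T$ be the exit time from $(l,r)$. Put $H_-=\sup_{[l,x]}W_x$ and $H_+=\sup_{[x,r]}W_x$. Then*

$$
\limsup\eta\log\mathbb P(\theta_T\le l)\le H_+-H_-,\qquad
\limsup\eta\log\mathbb P(\theta_T\ge r)\le H_--H_+ .
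$$

*For every $p\in[l,r]$, uniformly in the starting point,*

$$
\limsup\eta\log\mathbb ET\le\max\{C(p,l),C(p,r)\}.
$$

*Proof. Test functions.* Take a continuous function $\mu$ with $\mu>\omega$ on $[l,r]$, and define $s_+$ by $s_+'=\exp(\eta^{-1}\int\mu)$. Where $V$ is selected, uniform continuity gives

$$
\mathcal Ls_+(y)=\eta s_+'(y)\,[\Gamma(y,\mu(y))+o(1)].
$$

Where $M$ is selected, $\Gamma$ is replaced by $\int_0^{a(y)}e^{\mu(y)t}dt$. The first expression is continuous and positive on the compact set $[l,r]\setminus R_M$, and the second on $[l,r]$. Hence, for some $\delta>0$ and all small $\eta$,

$$
\mathcal Ls_+\ge\delta\eta s_+'\quad\text{on }(l,r).
$$

Likewise, a continuous $\mu<\omega$ on a two-way subinterval gives an increasing $s_-$ with $\mathcal Ls_-\le-\delta\eta s_-'$ in its interior.

*Exit side.* Optional stopping gives

$$
\mathbb P(\theta_T\le l)\le\int_{x_\eta}^{r+K\eta}s_+'\Big/\int_l^{r+K\eta}s_+' .
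$$

The exponential rate of this bound is at most $\max_{y\in[x,r]}\int_x^y\mu-\max_{y\in[l,x]}\int_x^y\mu$. Let $\mu\downarrow\omega$. The second maximum increases to $H_-$. The first decreases to $H_+$, because maxima of a decreasing sequence of continuous functions on a compact set converge to the maximum of the limit.

The other bound is trivial unless $H_-<H_+$. In that case, let $w\in(x,r]$ attain $H_+$. Then $[l,w]$ is two-way. An upper exit from $(l,r)$ requires an upper exit from $(l,w)$, which has probability at most $\int_{l-K\eta}^{x_\eta}s_-'\big/\int_{l-K\eta}^{w}s_-'$. Let $\mu\uparrow\omega$ uniformly.

*Exit time.* We may assume $C(p,l)<\infty$, so that $p=l$ or $[l,p]$ is two-way. Define a continuous $g$ by

$$
g'(y)=\frac{s_+'(y)}{\min_{[p,y]}s_+'}\quad(y\ge p),\qquad g'(y)=-\frac{s_-'(y)}{\min_{[y,p]}s_-'}\quad(y<p).
$$

If $p=l$, take $g'=0$ below $p$.

Fix $y\in(l,r)$ with $y\ge p$. The function $g-s_+/\min_{[p,y]}s_+'$ is nonincreasing to the left of $y$ and nondecreasing to the right. Hence

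$$
\mathcal Lg(y)\ge\mathcal Ls_+(y)\big/\min\nolimits_{[p,y]}s_+'\ge\delta\eta .
$$

For $y<p$, the same argument with $-s_-$ gives the same bound. Optional stopping yields $\mathbb ET\le3\sup|g'|/(\delta\eta)$, with the supremum over $[l-K\eta,r+K\eta]$. The exponential rate of $\sup|g'|$ is the larger of the two climbs computed with $\mu$ in place of $\omega$. Pass to the limit in $\mu$ as above. □

**Lemma A.4 (Confinement).** *Let $\tau<l<m<r<1$ and $0<h<\min\{W_m(l),W_m(r)\}$. From $x_\eta\to m$, the chain stays in $(l,r)$ for $e^{h/\eta}$ steps with high probability.*

*Proof.* By monotone convergence, choose $\delta>0$ with $W_{m-\delta}(l)>h$ and $W_{m+\delta}(r)>h$. To reach $[r,1)$, the chain must land in $(m+\delta,m+\delta+K\eta]$ and then leave $(m+\delta,r)$ at the top. By Lemma A.3, each such attempt succeeds with probability $o(e^{-h/\eta})$. The same holds on the left. Take a union bound over the time at which the attempt starts. □

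## B PROOFS OF THE GLOBAL RESULTS FROM SECTION 3

### B.1 Proof of Theorem 3.1: skill convergence across horizons

We first show that the worker reaches a neighboring deep well. We then show that the worker is near its bottom at the prescribed time.

**Lemma B.1 (Reaching a well).** *Let $c$ be regular and $x_\eta\to x\in(\tau,1)\setminus S_c$. Define $m_\pm$ and $h_\pm$ with $x$ in place of $\theta_0$. Put $l=\max\{m_-,\tau\}$ if this is positive, and $l=\min\{x,\theta_\kappa\}/2$ otherwise. Put $r=m_+$ if $m_+<1$, and otherwise fix any $r$ sufficiently close to $1$.*

*The exit time $T$ from $(l,r)$ satisfies $\limsup\eta\log\mathbb ET<c$. With high probability, the exit is at the bottom if $h_-<h_+$, and at the top if $h_->h_+$.*

*Proof.* In Lemma A.3 we have $H_-=h_-$. Also $H_+=h_+$ if $m_+<1$, and otherwise $H_+\uparrow h_+$ as $r\uparrow1$. This gives the exit side.

For the time, let $p$ maximize $W_l$ on $[l,r]$. Since $W_l(p)\ge0$, either $p=l$ or $[l,p]$ is two-way. Both $C(p,l)$ and $C(p,r)$ are therefore finite, which settles $c=\infty$. For finite $c$, we show that both are below $c$.

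Suppose $C(p,r)\ge c$, attained at a pair with endpoint $t$. Choose $m\in[p,t]$ maximizing $W_m(t)$. Then $W_m(t)\ge c$, and maximality gives $W_m\ge0$ on $[p,t]$. The choice of $p$ gives $W_p(t)\le0$, so $W_m(p)\ge c$. Thus $m\in(p,t)$ and $d(m)\ge c$.

Suppose $C(p,l)\ge c$, attained at a pair with endpoint $t<p$. Let $m$ minimize $W_l$ on $[t,p]$. Then $W_m\ge0$ there and $W_m(p)\ge W_m(t)\ge c$. Again $m$ is interior and $d(m)\ge c$.

If either interval has left endpoint $\tau$, approximate that endpoint from above in the definition of depth. Both cases contradict $S_c\cap(l,r)=\varnothing$. Lemma A.3 now gives the time bound. □

**Lemma B.2 (Localization).** *Suppose $0<c<d(m)$ or $c=d(m)=\infty$. If the starting points tend to $m$ and $\eta\log n_\eta\to c$, then $\operatorname{dist}(\theta_{n_\eta},Z_c(m))\to0$ in probability.*

*Proof.* Write $W=W_m$ and $Z=Z_c(m)$. For finite $H\in[0,c]$, let $I_H$ be the union of the components of $\{y\in(\tau,1):W(y)\le H\}$ that meet $Z$. Call $H$ *good* if $\operatorname{dist}(\theta_{n_\eta},I_H)\to0$ in probability for all starting points and horizons as in the statement. We show that some level is good, and then that no positive good level is minimal.

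*Step 1: finite $c$.* The component $J$ of $\{W\le c\}$ containing $m$ lies strictly inside every witness of height above $c$. On such a witness, $W$ is nonnegative, lower semicontinuous to the left of $m$, and continuous to the right. Hence $J$ is compact and two-way, $Z$ is the zero set of $W$ in $J$, and $I_c=J$. Points with $W>c$ occur arbitrarily close to both ends of $J$. By Lemma A.4, the level $c$ is good.

*Step 2: $c=\infty$.* Infinite depth forces $W\ge0$ on $(\tau,1)$, since a negative value would bound the heights of all witnesses. It also forces $W$ to be unbounded on both sides of $m$. By Lemma A.1, full skill repels, and either $R_M$ meets $(\tau,m)$ or $\theta_\kappa\ge\tau$. Thus $W\to\infty$ at both ends, and each sublevel set is compact and lies in a two-way interval.

By Lemma A.2(a), the chain stays above some positive $l\in[\tau,m)$. By Lemma A.2(d), there is $y'\in(m,1)$ such that, at any prescribed time, the chain lies in $(l,y']$ with high probability. Choose $r>y'$ with $W(r)>\max_{[m,y']}W$.

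Apply Lemma A.3 on $(l,m)$ and on $(m,r)$. For some finite $B$, uniformly over starting points in $(l,y']$, the chain comes within $K\eta$ of $m$ in $e^{B/\eta}$ steps with high probability. Use this fact from time $n_\eta-\lceil e^{B/\eta}\rceil$, followed by Lemma A.4. It follows that every $H>B$ is good.

*Step 3: lowering the level.* In both cases, $Z$ is compact and its points have depth at least $c$. Each $I_H$ lies in a compact two-way interval, where $W$ is Lipschitz. For $H>0$, it therefore has finitely many components and is compact. Compactness of $Z$ gives $I_H\downarrow I_{H'}$ as $H\downarrow H'$, and $I_0=Z$. So the infimum $H^*$ of the good levels is good. Suppose $H^*>0$.

A point $x\in I_{H^*}\setminus Z$ is joined, within $\{W\le H^*\}$, to a point of strictly lower potential. Hence $d(x)\le H^*-W(x)<H^*$. By Lemma A.1(c), we can choose a regular $c'\in(0,H^*)$ with

$$
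S_{c'}\cap I_{H^*}=Z .
$$

Fix $H\in(c',H^*)$ and put $k_\eta=\lceil e^{c'/\eta}\rceil$. The horizon $n_\eta-k_\eta$ still has exponent $c$. At that time, the distance of the chain from $I_{H^*}$ therefore tends to zero in probability. By the Markov property and compactness, it suffices to follow the chain for $k_\eta$ steps from starting points converging to some $x\in I_{H^*}$.

We claim that it comes within $o(1)$ of $Z$ during these steps, with high probability. This is immediate if $x\in Z$. Otherwise apply Lemma B.1 at level $c'$. At least one of $m_\pm$ lies in the component of $I_{H^*}$ containing $x$, and any that does belongs to $Z$. If both do, either exit proves the claim. If only one does, its barrier is at most $H^*-W(x)$. The other barrier is strictly larger, because that route leaves the component. So the exit is on the required side.

After this visit, Lemma A.4 keeps the chain in any fixed neighborhood of $I_H$ for $k_\eta$ more steps, since $c'<H$. Thus $H<H^*$ is good, a contradiction. Hence $H^*=0$. □

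*Proof of Theorem 3.1.* Since $c$ is regular, Lemma B.2 applies to every point of $S_c$. This settles the case $\theta_0\in S_c$.

Otherwise apply Lemma B.1. With high probability, $T\le N_\eta/2$ and the exit side is as claimed. The remaining horizon has exponent $c$, and we use the strong Markov property. After an exit at an interior $m_\pm$, apply Lemma B.2. After an exit at $\tau>0$, apply Lemma A.2(b). If $m_-=\tau=0$, a lower exit is impossible by Lemma A.2(a).

It remains to treat an upper exit when $m_+=1$. If full skill attracts, use Lemma A.2(c) and let $r\uparrow1$.

If full skill repels, we claim that $W_l(y)$ is finite for all $y\in(l,1)$. Otherwise, for $y$ near $1$, the function $W_y$ is lower semicontinuous on $[l,1)$ and tends to $+\infty$ at both ends. Its minimizer has infinite depth, contradicting $S_c\cap(l,1)=\varnothing$. Hence $h_-<\infty=h_+$, and an upper exit has vanishing probability. □

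### B.2 Proof of Corollary 3.2: horizon of the averaged formula

Under finite regularity, $f^\star$ points toward $z$ from a neighborhood of $\theta_0$ all the way to $z$. It is bounded away from zero on compact parts of this range that exclude $z$. By optional stopping, the chain leaves such an interval in mean time $O(1/\eta)$. Since $\omega$ has the sign of $-f^\star$ above $\tau$, Lemma A.3 shows that it leaves on the side of $z$ with high probability.

If $z=0$, then $\tau>0$, since otherwise $\kappa>0$ and the drift is positive near zero. The chain reaches $(0,\tau]$, and Lemma A.2(b) applies. If $z=1$, full skill attracts, and Lemma A.2(c) applies.

If $z$ is interior, $W_z>0$ on a punctured neighborhood of $z$. So $d(z)>0$, and $Z_c(z)=\{z\}$ for small $c$. Shrinking the excluded neighborhood of $z$ slowly shows that the chain reaches $z+o(1)$ in $o(N_\eta)$ steps with high probability. Part 1 follows from Lemma A.4 if $c=0$, and from Lemma B.2 if $c>0$. For part 2, the limit set in Theorem 3.1 is a compact subset of $S_c\cup\{0,1\}$, which does not contain $z$. □

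### B.3 Proof of Theorem 3.3: exact collapse criterion

Case 1 follows from Lemma A.2(a).

Outside case 1, $V$ is selected on $(\tau,\theta_0]$ and $b$ is bounded away from zero there. A finite run of tasks without repair reaches $(0,\tau]$, so collapse has positive probability.

In case 2, take $y$ as in Lemma A.2(d). The chain returns to $(0,y]$ almost surely. From $(\tau,y]$, a run of bounded length reaches $(0,\tau]$, with probability bounded below. Collapse is therefore certain.

In case 3, either $R_M\neq\varnothing$ or $g_1>0$. Since $a,q>0$, a finite run of upward steps passes any given level below $1$ with positive probability. Lemma A.2(a) or (c) then gives a positive probability of avoiding collapse. □

## C PROOF OF THEOREM 3.4: SHARP COLLAPSE ODDS AND LIFETIME

In this appendix we write $\omega$ for $\omega_V$ and put $W(x)=\int_\tau^x\omega$. The operator $\mathcal L$ refers to verified delegation on a fixed compact subinterval of $(\theta_\kappa,1)$.

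### C.1 Approximate martingales

Redefine $s_\pm$ by $s_\pm'(x)=s'(x)e^{\pm\epsilon(x-\tau)}$. Uniformly in $x$, $|t|\le K$, and $\epsilon\in[0,1]$,

$$
\frac{s_\pm'(x+\eta t)}{s_\pm'(x)}=e^{\omega t}\Big[1+\eta\Big(\tfrac12\omega't^2+(\beta\pm\epsilon)t\Big)+o(\eta)\Big].
$$

Integrate from $0$ to $\xi_x$ and take expectations. The definitions of $\omega$ and $\beta$ give

$$
\mathcal Ls_\pm=\eta^2s_\pm'\,[\pm\epsilon\Gamma_\mu+o(1)].
$$

Letting $\epsilon=\epsilon_\eta\to0$ slowly enough, we obtain

$$
\mathcal Ls_-\le0\le\mathcal Ls_+,\qquad s_\pm'=(1+o(1))s'\ \text{ uniformly}.\tag{7}
$$

### C.2 The overshoot

An overshoot of order $\eta$ changes $s'$ by a constant factor, so it affects the leading term. If $a(\tau)/b(\tau)$ is rational, the walk with jumps frozen at $\tau$ lives on a lattice, and its overshoot law has no limit. We handle this by comparison with a nearby point where the ratio is irrational.

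**Lemma C.1.** *Suppose $V$ is selected on $(\tau,r)$, with $\theta_0<r<1$ and $f_V(\tau)>0$. Let $T$ be the exit time from this interval. Then*

$$
\mathbb E\big[e^{\omega(\tau)(\theta_T-\tau)/\eta}\,\big|\,\theta_T\le\tau\big]\to\frac1{\nu(\tau)},
\qquad
\mathbb E\Big[\int_{\theta_T}^\tau s'\,\Big|\,\theta_T\le\tau\Big]\sim\int_{\tau-\eta\rho(\tau)}^\tau s' .
$$

*The mirror statements hold at $r$ if $f_V(r)<0$. Including an endpoint in the interval does not change these conclusions.*

*Proof.* We have $s'(\tau+\eta t)\to e^{\omega(\tau)t}$ locally uniformly, and Step 2 shows that $0<\nu<1$. So the second statement follows from the first.

*Step 1: reduction.* Fix $r_0\in(\tau,\theta_0)$ with $\omega<0$ on $[\tau,r_0]$, and let $r_1=(\tau+r_0)/2$. Let $T_0$ be the exit time from $(\tau,r_0)$. Put

$$
\psi(x)=\mathbb P_x(\theta_{T_0}\le\tau),\qquad \varphi=\psi e^{-W/\eta},\qquad Y=e^{\omega(\tau)(\theta_{T_0}-\tau)/\eta},
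$$

with $\psi=1$ at and below $\tau$.

Laplace's method gives $\int_x^{r_0}s'\sim\eta s'(x)/|\omega(x)|$ uniformly on $[\tau-K\eta,r_1]$. Apply optional stopping to $\int_{\theta_n}^{r_0}s_\pm'$, using (7). An upper exit contributes $O(\eta s'(r_0))$, which is negligible. Uniformly on $(\tau,r_1]$, we get

$$
\mathbb E_x[Y;\theta_{T_0}\le\tau]=(1+O(x-\tau)+o(1))\,e^{W(x)/\eta}.\tag{8}
$$

Since $Y\ge1$ on a lower exit, $\varphi$ is bounded on $[\tau-2K\eta,r_1]$, uniformly in $\eta$.

The ratio

$$
\frac{a(x)}{b(x)}=\frac{r_m'(x)+\kappa(1-x)}{(\kappa+\Delta)(x-\theta_\kappa)}
$$

is strictly decreasing, by concavity of $r_m$. It is therefore irrational at points $x_1=\tau+\delta<r_1$ with $\delta>0$ arbitrarily small. For such points, we will prove

$$
\limsup_{\eta\downarrow0}\ \sup_{|t|\le K}|\varphi(x_1+\eta t)-\nu(\tau)|=O(\delta).\tag{9}
$$

This suffices. Split the path from $\theta_0$ into attempts, each starting when the chain falls to or below $x_1$ and ending when it leaves $(\tau,r_0)$. A lower exit ends exactly one attempt. The required conditional expectation is thus an average of $\mathbb E_x[Y\mid\theta_{T_0}\le\tau]$ over $x\in[x_1-K\eta,x_1]$. By (8) and (9), it equals $1/\nu(\tau)+O(\delta)+o(1)$, and we let $\delta\downarrow0$.

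*Step 2: the average of $\varphi$ near $\tau$.* Let $X_n$ be the walk with steps $\xi_\tau$, which drifts upward. Put $\alpha=|\omega(\tau)|$ and $\Psi(t)=\mathbb P(\inf_nX_n\le-t)$.

Start the chain at $\tau+\eta t$. For $t>0$ outside a countable set, its probability of a lower exit within $n$ steps converges to that of the walk. Since $\varphi$ is bounded, the probability of a later lower exit has limit superior at most $\mathbb E\min\{1,Be^{-\alpha(t+X_n)}\}$, for a constant $B$. This tends to zero as $n\to\infty$. Hence $\varphi(\tau+\eta t)\to e^{\alpha t}\Psi(t)$ for almost every $t>0$.

Let $\widetilde{\mathbb P}$ be the law with density $e^{-\alpha X_n}$ on the first $n$ steps. Write $\tilde f(x)=\mathbb E[\xi_xe^{\omega(x)\xi_x}]$. Convexity of the moment generating function gives $\tilde f(\tau)<0$. Changing measure gives $e^{\alpha t}\Psi(t)=\widetilde{\mathbb E}e^{-\alpha R_t}$, where $R_t$ is the overshoot below $-t$.

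Let $N=\inf\{n:X_n<0\}$. Apply the renewal-reward theorem to the descending ladder heights, and then Wald's identity:

$$
\lim_{L\to\infty}\frac1L\int_0^Le^{\alpha t}\Psi(t)\,dt
=\frac{1-\widetilde{\mathbb E}e^{-\alpha|X_N|}}{\alpha\,\widetilde{\mathbb E}|X_N|}
=\frac{\mathbb P(N=\infty)}{\alpha|\tilde f(\tau)|\,\widetilde{\mathbb E}N}.\tag{10}
$$

The middle expression lies in $(0,1)$. The Sparre Andersen identities (Feller, 1971, XII.7), valid for lattice and nonlattice walks, state that

$$
\mathbb P(N=\infty)=e^{-\sum_n\mathbb P(X_n<0)/n},\qquad \widetilde{\mathbb E}N=e^{\sum_n\widetilde{\mathbb P}(X_n\ge0)/n}.
$$

Thus (10) equals $\nu(\tau)$ as defined in (4).

*Step 3: $\varphi$ is asymptotically constant near $x_1$.* For small $\eta$, the maps $x+\eta a(x)$ and $x-\eta b(x)$ are increasing, and the first exceeds the second. Since $q$ is nondecreasing, two chains driven by the same uniform variables stay ordered. Hence $\psi$ is nonincreasing.

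The functions $F_\eta(t)=\psi(x_1+\eta t)e^{-W(x_1)/\eta}$ are monotone and locally bounded. By Helly's theorem, every sequence $\eta\downarrow0$ has a subsequence along which they converge to some $F$ at its continuity points. By monotonicity, this convergence persists when the argument is perturbed by $o(1)$. So $\mathcal L\psi=0$ gives

$$
F(t)=\mathbb EF(t+\xi_{x_1})\quad\text{for almost every }t .
$$

The function $e^{-\omega(x_1)t}F(t)$ is therefore bounded and almost everywhere harmonic for the tilted walk at $x_1$. The steps of that walk generate a dense subgroup of $\mathbb R$. For such a walk, every bounded continuous harmonic function is constant (Choquet & Deny, 1960). Mollifying, and then using monotonicity, gives $F(t)=Ae^{\omega(x_1)t}$ for a constant $A$.

This limit is continuous, so the convergence is locally uniform. Along the subsequence, $\varphi(x_1+\eta t)\to A$ locally uniformly.

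*Step 4: comparing the two points.* Fix $L\ge1$. Let $\zeta$ rise linearly from $0$ to $1$ on $[\tau,\tau+L\eta]$, equal $1$ up to $x_1$, fall linearly to $0$ on $[x_1,x_1+L\eta]$, and vanish elsewhere. Then

$$
\int\zeta e^{-W/\eta}\,\mathcal L\psi\,dx=0 .
$$

In the two jump terms, substitute $y=x+\eta a(x)$ and $y=x-\eta b(x)$. The Jacobians are $1+O(\eta)$, and $a,b,q,\omega$ are Lipschitz. We obtain

$$
\int\varphi(y)\,\mathbb E\Big[e^{\omega(y)\xi_y}\big(\zeta(y-\eta\xi_y)-\zeta(y)\big)\Big]dy=O\big(\eta(\delta+L\eta)\big),
$$

with a constant independent of $\delta$, $L$, and $\eta$.

The expectation equals $-\eta\tilde f(y)\zeta'(y)$, except within $K\eta$ of the four corners of $\zeta$. There both expressions are $O(1/L)$. Dividing by $\eta$ gives

$$
\frac{\tilde f(x_1)}L\int_0^L\varphi(x_1+\eta t)\,dt=\frac{\tilde f(\tau)}L\int_0^L\varphi(\tau+\eta t)\,dt+O(\delta+1/L)+o(1).
$$

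Let $\eta\downarrow0$ along the subsequence, and then let $L\to\infty$. Steps 2 and 3 give $\tilde f(x_1)A=\tilde f(\tau)\nu(\tau)+O(\delta)$. Since $\tilde f$ is Lipschitz and $\tilde f(\tau)\ne0$, we get $A=\nu(\tau)+O(\delta)$. This holds for every subsequential limit, which proves (9).

The reflection $x\mapsto1-x$ preserves smoothness, the ordered coupling, and the density of points with irrational jump ratio. This proves the mirror statements. Including an endpoint changes $\Psi$ at only countably many $t$. □

### C.3 Collapse odds

Let $T$ be the exit time from $(\tau,\sigma]$. A lower exit leads to collapse. After an upper exit the chain stays above $\sigma$, because $(\sigma,\sigma+K\eta]\subset R_M$ for small $\eta$. Optional stopping for $s_+$ and $s_-$, together with (7), gives

$$
\mathbb E\Big[\int_{\theta_T}^{\theta_0}s';\ \theta_T\le\tau\Big]\sim\mathbb E\Big[\int_{\theta_0}^{\theta_T}s';\ \theta_T>\sigma\Big].
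$$

Applying Lemma C.1 at both ends proves part (a). □

### C.4 Expected lifetime

*Truncation.* Put $C_0=C(\bar y,\tau)$. Since $W$ increases on $[\bar y,1)$, we have $C(r,\tau)=C_0$ for all $r\ge\bar y$. By Lemma A.1(b), we can choose $r>\bar y$ with

$$
W(r)>\max\nolimits_{[\tau,\bar y]}W+C_0+1 .
$$

Let $T$ be the exit time from $(\tau,r)$. Uniformly over starting points in $(\tau,\bar y]$, Lemma A.3 gives

$$
\mathbb ET\le e^{(C_0+o(1))/\eta},\qquad \mathbb P(\theta_T\ge r)\le e^{-(C_0+1)/\eta}.\tag{11}
$$

After an upper exit, the chain returns to $(\tau,\bar y]$ in mean time $O(1/\eta)$, by Lemma A.2(d). Summing over these cycles gives $\sup_{x\le\bar y}\mathbb E_xT_P\le e^{(C_0+o(1))/\eta}$. Hence $\mathbb ET_P=\mathbb ET+o(1)$.

*Test functions.* Define

$$
\Phi_\pm(y)=\int_y^r\frac{dw}{\eta^2D(w)s_\pm'(w)},\qquad g_\pm(x)=\int_\tau^xs_\pm'\Phi_\pm ,
$$

and define $\Phi$ and $g$ in the same way from $s'$. Then

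$$
\mathcal Lg_\pm(x)=\Phi_\pm(x)\,\mathcal Ls_\pm(x)-\mathbb E\int_x^{x+\eta\xi_x}\!\!\int_x^v\frac{s_\pm'(v)}{\eta^2D(w)s_\pm'(w)}\,dw\,dv .
$$

By the definition of $D$, the last expectation is $1+o(1)$ uniformly. On $(\tau,r)$, (7) therefore gives

$$
\mathcal Lg_-\le-1+o(1),\qquad \mathcal Lg_+\ge-1-o(1).
$$

Optional stopping places $\mathbb ET$ between the two quantities $g_\pm(\theta_0)-\mathbb Eg_\pm(\theta_T)$, up to factors $1+o(1)$.

*Boundary terms.* We have $|g_\pm|\le e^{(C_0+o(1))/\eta}$ on $[\tau-K\eta,r+K\eta]$. By (11), upper exits contribute $o(1)$.

Since $\omega(\tau)<0$, the quantity $\Phi(\tau)$ is exponentially large, whereas $\Phi$ varies by $O(1/\eta)$ on $[\tau-K\eta,\tau]$. On a lower exit, therefore,

$$
-g_\pm(\theta_T)=(1+o(1))\,\Phi(\tau)\int_{\theta_T}^\tau s' .
$$

This term and $g_\pm(\theta_0)\sim g(\theta_0)$ are both nonnegative, so there is no cancellation. Lemma C.1 yields

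$$
\mathbb ET_P\sim g(\theta_0)+\Phi(\tau)\int_{\tau-\eta\rho(\tau)}^\tau s'\sim\int_{\tau-\eta\rho(\tau)}^{\theta_0}s'\Phi .
$$

Finally, $W$ is strictly increasing on $[\bar y-\delta,r]$ for some $\delta\in(0,\bar y-\theta_0)$. For $y\le\theta_0$, the part of $\Phi(y)$ coming from $[\bar y,r]$ is thus exponentially small relative to the whole. This proves (5).

*A single equilibrium.* In this case, $W(y)-W(w)$ has its unique maximum over $\{\tau\le y\le\theta_0,\ y\le w\le\bar y\}$ at $(\tau,z)$, with value $d(z)$. Laplace's method in (5) gives

$$
\mathbb ET_P\sim\frac1{\eta^2}\cdot\frac{\eta}{\nu(\tau)|\omega(\tau)|}\cdot\frac{1}{D(z)s'(z)}\sqrt{\frac{2\pi\eta}{\omega'(z)}} .
$$

Substituting $1/s'(z)=e^{d(z)/\eta-\int_\tau^z\beta}$, $\omega'(z)=|f_V'(z)|/D(z)$, and $D(z)=a(z)b(z)/2$ gives (6). □
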